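# The Implicit Objective of the Prediction Head in Non-contrastive Self-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

BYOL and SimSiam learn useful representations although collapsed representations minimize their loss, and although their updates are in general not the gradient of any function. Known convergence guarantees concern special data distributions, linear models with special covariances, or dynamics run directly in function space.

We study an arbitrary smooth encoder followed by a linear projection head, a normalization layer, and an identity-initialized linear prediction head with weight decay. When the heads learn faster than the encoder, we prove that **the encoder performs gradient ascent on an explicit objective**, up to a vanishing error, for as long as its output is non-degenerate. This holds for any data distribution, with or without a moving-average target. As the weight decay tends to zero, the objective becomes the **sum of the fourth powers of the canonical correlations** between the two views.

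For wide nonlinear networks of any depth, on any finite distribution with a spectral gap, we prove that non-degeneracy persists and that training from random initialization **converges to the leading eigenfunctions of the augmentation operator**. This is the representation sought by spectral contrastive learning. It is reached even though every global minimizer of the training loss has rank one.

## 1 Introduction

Non-contrastive self-supervised learning trains a network to predict its own representation of one view of a sample from another view. BYOL [9] and SimSiam [4] use no negative pairs and no term that rewards diversity. They rely on a *prediction head* on one branch and a *stop-gradient* on the other. Without the head, training suffers *dimensional collapse*, in which all output coordinates carry the same feature.

Wen and Li [21] gave an end-to-end explanation of this for a nonlinear network. They proved that two cubic neurons, trained on data with one strong and one weak feature, learn both features when the head is trained and only the strong one otherwise. They also observed that these methods lack a general framework of the kind available for contrastive learning. There, the optimal representation is known for any distribution: it consists of the leading eigenfunctions of the augmentation operator [11].

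> **Our theoretical questions.** For a general network on general data, what does training with a prediction head optimize? Does it converge, and to which representation?

**Theoretical challenges.** The loss does not answer these questions, since its minimizers are collapsed. Ponce et al. [17] proved that no other loss generates the updates in general. The Lyapunov functions of [19, 2] assume that the representation is updated in the geometry of $L^2$. A network multiplies the update by its tangent kernel, which need not commute with the augmentation operator. This can make the best representation unstable, even for a linear encoder with an optimal head (Proposition 4.7).

**Our contributions.** We prove the following for any embedding dimension $m$, for both SimSiam and BYOL targets.

- With fast heads, any smooth encoder ascends an explicit objective $J_\lambda$, and the full dynamics has a Lyapunov function (Theorem 4.2). The encoder may move far from its initialization, provided it stays non-degenerate.
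- For overparameterized encoders, almost every non-degenerate trajectory ends at the leading $m$ eigenfunctions (Theorem 4.3).
- For wide networks of any depth, this holds from random initialization with no assumption on the trajectory (Theorem 4.4).

> **The mechanism of the prediction head.** Under the stop-gradient, weight decay on the head acts as a *barrier* against a singular output covariance. The normalization fixes the total variance, so the projection head must share it among the features. The two heads settle in a *balanced state*, where the output covariance is proportional to the square of the prediction head. In that state, the update sent to the encoder is a gradient.

### 1.1 Comparison to Similar Studies

**How does this relate to the two-neuron analysis?** Wen and Li [21] use a slow head and coordinate-wise batch normalization, and they obtain polynomial running time. We use fast heads and one normalization scale, and we give no polynomial bound. So our results do not contain theirs. What we gain is generality in the data, the architecture and the embedding dimension.

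**Do the function-space analyses cover networks?** Tang et al. [19] keep the head optimal and update a table of features directly. They find a conserved Gram matrix, an idea we use in Appendix D, and a monotone trace objective. The closest work is by Arbel, Terver and Ponce [2]. For stop-gradient dynamics in $L^2$ with an optimal ridge head, they prove convergence and identify the stable equilibria with leading canonical subspaces, some of them collapsed. The quadratic root in our Definition 4.1 also appears in their equilibria. Their analysis does not treat parametric encoders and leaves the moving average open. They note that convergence is unclear even for linear encoders on anisotropic data. We treat these cases with a trained head, and we determine which equilibrium is reached.

**Is the balanced state the known eigenspace alignment?** Tian et al. [20] derive alignment for linear networks with isotropic data and a symmetric head. Their balance law relates the head to the encoder's *weights*. Liu et al. [16] argue that a balance between the head and the features acts as a decorrelation constraint. We prove that normalization makes the balance with the *output covariance* exact and stable for every non-degenerate encoder, and that it turns the update into a gradient.

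**Does an implicit objective contradict [17]?** No. The full vector field is not a gradient. Its encoder component becomes one, up to a positive scalar, at the balanced states, and these attract the dynamics.

## 2 Preliminaries on Non-contrastive Learning

**The augmentation operator.** A positive pair $(x,x')\in\mathcal X^2$ consists of two independent augmentations of one random sample. Let $\mathcal H$ be the space of mean-zero square-integrable functions of $x$, and define
$$(Th)(x)=\mathbb E[h(x')\mid x].$$
This operator is self-adjoint on $\mathcal H$, and $0\preceq T\preceq I$. It acts on $\mathcal H^m$ coordinate by coordinate.

**Canonical correlations.** For $f\in\mathcal H^m$ with covariance $\Sigma\succ0$, put
$$u=\Sigma^{-1/2}f,\qquad R=\mathbb E[u(x')u(x)^\top].$$
The eigenvalues $1\ge\rho_1\ge\dots\ge\rho_m\ge0$ of $R$ are the canonical correlations between $f(x)$ and $f(x')$. They depend only on the span of the coordinates of $f$.

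## 3 Problem Setup

**Notations.** We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$ and operator norms. A scalar added to or compared with a matrix stands for that multiple of $I$. The adjoint of a derivative $Df$ is $Df^*$.

The following assumption is needed only for global convergence.

**Assumption 3.1 (spectral gap).** The set $\mathcal X$ is finite, and the eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $T$ satisfy $\gamma_m>\gamma_{m+1}>0$.

We then let $\varphi_1,\varphi_2,\dots$ be orthonormal eigenfunctions, and call $f$ *optimal* if its coordinates have the same span as $\varphi_1,\dots,\varphi_m$.

### 3.1 Learner Network

Let $g_\theta\in\mathcal H^m$ be the centered output of any network for which $\theta\mapsto g_\theta$ is smooth on $\mathbb R^d$. We standardize it once, at the initial parameter $\theta_0$. The **encoder** is $f_\theta=Ug_\theta$, where $U=\operatorname{Cov}(g_{\theta_0})^{-1/2}$ is never updated.

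With a **projection head** $W\in\mathbb R^{m\times m}$, the online and target representations are
$$z=\frac{Wf_\theta}{\|Wf_\theta\|},\qquad \bar z=\frac{\bar Wf_{\bar\theta}}{\|\bar Wf_{\bar\theta}\|}.$$
This is batch normalization with one scale shared by all coordinates. It fixes the total variance and permits outputs of rank one. The **prediction head** is an unconstrained matrix $P\in\mathbb R^{m\times m}$.

### 3.2 Training Algorithm

The loss is
$$\mathcal L=\tfrac12\,\mathbb E\,|Pz(x)-\bar z(x')|^2+\tfrac\lambda2|P|^2 .$$
Gradients are taken with the target held fixed. We start from $P=W=\bar W=I$ and $\theta=\bar\theta=\theta_0$, and run
$$\dot P=-\alpha\nabla_P\mathcal L,\qquad \dot W=-\nabla_W\mathcal L,\qquad \dot\theta=-\varepsilon\nabla_\theta\mathcal L,$$
$$\dot{\bar W}=\beta(W-\bar W),\qquad \dot{\bar\theta}=\beta(\theta-\bar\theta).$$
A finite $\beta$ gives the moving-average target of BYOL. By $\beta=\infty$ we mean $(\bar W,\bar\theta)=(W,\theta)$, as in SimSiam.

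## 4 Statements of Main Results

**Definition 4.1 (implicit objective).** Let $J_0=\sum_i\rho_i^4$. For $0<\lambda\le\rho_m^2/(16m)$, let $\sigma\in(0,m]$ and $p_1,\dots,p_m$ be the unique solution of
$$p_i=\tfrac12\Big(\rho_i+\sqrt{\rho_i^2-4\lambda\sigma}\Big),\qquad \sigma=\sum_ip_i^2,$$
and set
$$J_\lambda=\sum_ip_i^4+\lambda\sigma^2 .$$
Let $P_*$ be the matrix with the eigenvectors of $R$ and the eigenvalues $p_i$.

As $\lambda\to0$ we have $P_*\to R$ and $J_\lambda\to J_0$.

Fix $\kappa\ge1$, $\rho\in(0,1)$, and a convex open set $\mathcal B$ on which $\|Df_\theta\|\le\kappa$. Call $\theta$ **regular** if $\theta\in\mathcal B$, $\kappa^{-1}\preceq\Sigma\preceq\kappa$ and $\rho_m\ge\rho$. Suppose $\theta_0$ is regular, and let $\tau\le\infty$ be the time at which $\theta$ first leaves the regular set.

**Theorem 4.2 (the implicit objective).** Let $0<\lambda\le\rho^4/(16m)$ and $\beta\in(0,\infty]$. There are positive constants $\alpha_0,\varepsilon_0,t_0,c,C$, depending only on $(m,\kappa,\rho,\lambda,\beta)$, with the following property. For every encoder, every data distribution, and all $\alpha\ge\alpha_0$ and $0<\varepsilon\le\varepsilon_0$, there is a function $0\le V(t)\le C(e^{-ct}+\varepsilon^2)$ such that for $t<\tau$:

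**(a)** *The output does not collapse.* We have $\operatorname{Cov}(z)\succeq\rho^4/(2m)$. Moreover, for some orthogonal $O=O(t)$,
$$\|z-\sigma^{-1/2}OP_*u\|+|P-OP_*O^\top|\le\sqrt V .$$

**(b)** *The encoder follows the gradient of $J_\lambda$:*
$$\Big|\frac{\dot\theta}{\varepsilon}-\frac{\nabla_\theta J_\lambda}{8\sigma}\Big|\le\sqrt V .$$

**(c)** *The dynamics has a Lyapunov function.* For $t\ge t_0$,
$$\frac{d}{dt}(J_\lambda-V)\ge\frac{\varepsilon}{16m}\big(|\nabla_\theta J_\lambda|^2+V\big).$$

In particular, the average of $|\nabla_\theta J_\lambda|^2$ over $[t_0,t]$ is at most $C/(\varepsilon(t-t_0))$, whatever the number of parameters.

Under Assumption 3.1, we say that training **converges to the spectral representation** if all parameters converge exponentially fast, with
$$z\to\sigma^{-1/2}\,O\,(p_1\varphi_1,\dots,p_m\varphi_m)^\top,\qquad P\to O\operatorname{diag}(p_i)O^\top .$$
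Here $O$ is orthogonal, and $p_i,\sigma$ are computed from $\rho_i=\gamma_i$.

**Theorem 4.3 (overparameterized encoders).** Suppose Assumption 3.1 holds. Let $\Omega$ be the set of $\theta$ at which $\operatorname{Cov}(g_\theta)\succ0$ and $Dg_\theta$ is onto $\mathcal H^m$. For almost every $\theta_0\in\Omega$ whose gradient ascent flow for $J_0$ stays in a compact subset of $\Omega$, there is $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ and $\beta\in(0,\infty]$, training converges to the spectral representation for all sufficiently large $\alpha$ and sufficiently small $\varepsilon$.

Wide networks need no hypothesis on the trajectory. Consider
$$h_1=\psi(\Theta_1x),\qquad h_{l+1}=\psi(\Theta_{l+1}h_l/\sqrt M),\qquad \text{output}=\Theta_{L+1}h_L/\sqrt M,$$
with $L\ge1$ hidden layers of width $M$ and i.i.d. $\mathcal N(0,1)$ initial weights. All layers are trained. The activation $\psi$ is analytic and not a polynomial, with $\psi'$ and $\psi''$ bounded. Examples are tanh, softplus and GELU. The inputs are nonzero and pairwise non-parallel, which appending a constant coordinate ensures.

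**Theorem 4.4 (learning with the prediction head).** Suppose Assumption 3.1 holds, and let $\delta>0$. There are $\lambda_0>0$ and $M_0$ such that for every $\lambda\in(0,\lambda_0]$ and $\beta\in(0,\infty]$ there are $\alpha_0,\varepsilon_0>0$ with the following property. If $M\ge M_0$, $\alpha\ge\alpha_0$ and $0<\varepsilon\le\varepsilon_0$, then with probability at least $1-\delta$, training converges to the spectral representation.

The same proof covers linear encoders $g=\Theta x$, with Gaussian initial $\Theta$, on centered inputs with any nonsingular covariance. One takes $\mathcal H$ to be the linear functions and assumes the gap for the compression of $T$ to them. In that case $\mathcal X$ need not be finite.

The limit inherits the standard guarantee for spectral representations (compare [11]).

**Corollary 4.5 (linear probing).** The covariance of the limit $z$ has condition number at most $(\gamma_1/(0.9\gamma_m))^2$. Every label function $y\in\mathcal H$ satisfies
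$$\min_{w}\|y-w^\top z\|^2\le\frac{\mathbb E\,(y(x)-y(x'))^2}{2(1-\gamma_{m+1})}.$$

The next result shows that this outcome is due to training the head, since the loss itself favors collapse.

**Proposition 4.6 (collapse).** Let $\lambda>0$ and $\Sigma\succ0$.

**(a)** Set $\bar z=z$. For any encoder with $\rho_1>0$, every minimizer of $\mathcal L$ over $(W,P)$ has $\operatorname{rank}\operatorname{Cov}(z)=1$.

**(b)** Freeze $P=I$. At any equilibrium of training, the rank of $\operatorname{Cov}(z)$ is at most the largest multiplicity among the $\rho_i$. If $Dg_\theta$ is onto, all coordinates of $z$ lie in one eigenspace of $T$.

An optimal head without weight decay is not enough either.

**Proposition 4.7 (instability without weight decay).** Let $\lambda=0$, $\beta=\infty$ and $W=I$, and keep $P$ at its optimal value. There is a distribution on $\mathbb R^4$ with the following property. Optimal linear encoders $f=\Theta x$ with $\Theta\Theta^\top=I_3$ exist, and each of them is a linearly unstable equilibrium.

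## 5 The Three Phases of the Learning Process

### 5.1 Phase I: Balancing the Heads

For $t\le t_0$ the encoder barely moves. Write $z=Zu$ and $S=Z^\top Z$, and define $\bar S$ likewise for the target. The matrix $S$ has trace one and records how much variance each feature receives. Once the prediction head has adapted, the projection head descends
$$\tfrac\lambda2\operatorname{tr}\big(R\bar SR\,(S+\lambda)^{-1}\big)\tag{5.1}$$
in the variable $S$ (Lemma A.1).

**What does the stop-gradient do?** It holds $\bar S$ fixed, which makes (5.1) a barrier. Shrinking a feature that the target still contains forces the prediction head to amplify it, and weight decay charges for this. Without the stop-gradient, both branches can drop the feature together.

**What does the normalization do?** It imposes $\operatorname{tr}S=1$. The stationarity condition is then $\operatorname{Cov}(z)\propto P^\top P$, which does not involve the parameterization of the encoder. Lemma B.1 shows that the heads reach the full-rank solution $S=P_*^2/\sigma$ from the identity.

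### 5.2 Phase II: Ascending the Implicit Objective

In the balanced state, the signal back-propagated into the encoder is
$$\sigma^{-1}\Sigma^{-1/2}P_*^3\,(Tu-Ru)=\nabla_fJ_\lambda/(8\sigma).$$
One factor of $P_*$ comes from the prediction head and two come from the output covariance. Integrating this cube gives the fourth power.

The formula has counterparts of both effects found in [21]. The residual $Tu-Ru$ is orthogonal to every feature already represented, so nothing is learned twice (substitution). The weights $p_i^3$ depend on how predictable a feature is and not on its magnitude (acceleration).

As the encoder moves, $\Sigma$ and $R$ stop commuting. The main technical step, Lemma C.1, shows that the balanced state remains stable for every $\Sigma$ and every $\beta$.

### 5.3 The End Phase: Convergence

A gradient flow remains a gradient flow under any tangent kernel, so it suffices to understand $J_0$. Its critical points are the invariant subspaces of $T$. Some are not strict saddles, because the fourth power is flat at zero. We show that trajectories still converge exponentially, and that only a null set of them can converge at such a rate to a non-optimal subspace. Near the optimum, Theorem 4.2(c) traps the true dynamics for all time.

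## 6 Additional Related Work

**Dynamics of self-distillation.** Other analyses treat closed-form heads [10, 18], normalization in linear models [3], deep linear models with diagonal covariances [14], and the linearization at the collapsed point [7]. Dai et al. [6] interpret these methods as power iterations.

**Canonical correlation objectives.** Sums of powers of canonical correlations are optimized explicitly in deep CCA [1] and in the VAMP scores [22]. Here such an objective arises from an algorithm that inverts no matrix after initialization.

**Techniques.** We use composite Lyapunov functions from singular perturbation theory [13], Hilbert's projective metric, the Lyapunov–Perron method, and the lazy training argument [12, 5].

## 7 Conclusion and Discussion

With fast heads, non-contrastive learning is gradient ascent on a canonical correlation objective. Wide networks trained this way find the same subspace as spectral contrastive learning. Our results concern the population gradient flow, with linear heads and an encoder standardized at initialization. Several problems remain open.

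- **Rates.** We give no polynomial bounds on $\alpha_0$, $1/\varepsilon_0$, $1/\lambda_0$ or $M_0$. Since $\varepsilon$ is chosen after $\beta$, a target that is slower than the encoder is not covered.
- **Feature learning.** Theorems 4.2 and 4.3 allow the tangent kernel to change, but they require the encoder to stay non-degenerate. We verified this only in the kernel regime.
- **Other architectures.** The barrier (5.1) also arises under coordinate-wise batch normalization, but the map $W\mapsto S$ then has singular points. Per-sample normalization and nonlinear heads need further ideas.

---

# Appendix: The Proofs

## A Notations and Gradients

Put $b=\|Wf_\theta\|$ and $Z=W\Sigma^{1/2}/b$, so that $z=Zu$. The matrices $A=ZZ^\top=\operatorname{Cov}(z)$ and $S=Z^\top Z$ have the same eigenvalues, and both have trace one. Define
$$\hat P=\mathbb E[(T\bar z)z^\top](A+\lambda)^{-1},\qquad q=P^\top(T\bar z-Pz),\qquad \mu=\langle q,z\rangle .$$
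The negative gradient of $\mathcal L$ with respect to $Wf_\theta$ is $(q-\mu z)/b$. Hence
$$\dot P=-\alpha(P-\hat P)(A+\lambda),\qquad \dot W=b^{-1}\mathbb E[(q-\mu z)f_\theta^\top],\qquad \dot\theta=\varepsilon\,Df_\theta^*\big[b^{-1}W^\top(q-\mu z)\big].\tag{A.1}$$
Since $\langle\dot W,W\rangle=\langle q-\mu z,z\rangle=0$, we always have $|W|^2=m$.

**Lemma A.1 (the barrier).** Suppose $\bar\theta=\theta$, and write $S=S(W)$ and $\bar S=S(\bar W)$. Then
$$\min_P\mathcal L=\tfrac12-\tfrac12\operatorname{tr}\big(R\bar SR\,S(S+\lambda)^{-1}\big).\tag{A.2}$$
If also $P=\hat P$, then
$$\dot W=\tfrac\lambda2\,DS(W)^*[Y],\qquad Y=(S+\lambda)^{-1}R\bar SR\,(S+\lambda)^{-1}.\tag{A.3}$$

*Proof.* Write $\bar z=\bar Zu$, so that $\mathbb E[(T\bar z)z^\top]=\bar ZRZ^\top$. The ridge minimum is attained at $\hat P$ and equals
$$\tfrac12-\tfrac12\operatorname{tr}\big(\bar ZRZ^\top(A+\lambda)^{-1}ZR\bar Z^\top\big).$$
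Now $Z^\top(A+\lambda)^{-1}Z=S(S+\lambda)^{-1}=I-\lambda(S+\lambda)^{-1}$. This gives (A.2), and shows that it differs from (5.1) by a term independent of $W$. As $\nabla_P\mathcal L=0$ at $\hat P$, differentiating (5.1) gives (A.3). ∎

We call (A.3), together with $\dot{\bar W}=\beta(W-\bar W)$ and with $(\Sigma,R)$ frozen, the **head system**.

We next check Definition 4.1. On $[0,m]$, the function $\sigma-\sum_ip_i^2$ has derivative at least one. It is negative at $0$ and nonnegative at $m$, so it has a unique zero. By the implicit function theorem, $\sigma$ and $P_*=\frac12\big(R+(R^2-4\lambda\sigma)^{1/2}\big)$ are smooth in $(R,\lambda)$, including at $\lambda=0$ when $R\succ0$. Put $S_*=P_*^2/\sigma$, with eigenvalues $s_i^*=p_i^2/\sigma$. Then
$$0.9\rho_i\le p_i\le\rho_i,\qquad s_i^*>12\lambda,\qquad R=P_*+\lambda\sigma P_*^{-1}=\sigma P_*^{-1}(S_*+\lambda).\tag{A.4}$$
A state is **balanced** if $\bar\theta=\theta$, $\bar W=W$, $S=S_*$ and $P=\hat P$.

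**Lemma A.2 (the update is a gradient).** With $P_*=R$ when $\lambda=0$, we have
$$\nabla_fJ_\lambda=8\,\Sigma^{-1/2}P_*^3(Tu-Ru).\tag{A.5}$$
In a balanced state, $Z=\sigma^{-1/2}OP_*$ and $P=OP_*O^\top$ for an orthogonal $O$. Moreover $Y=\sigma I$, $\dot W=0$ and $\dot\theta=\varepsilon\nabla_\theta J_\lambda/(8\sigma)$.

*Proof.* Differentiate $R=P_*+\lambda\sigma P_*^{-1}$ and use $\sigma=\operatorname{tr}P_*^2$:
$$\operatorname{tr}(P_*^3\,dR)=\operatorname{tr}(P_*^3\,dP_*)+\lambda\sigma\,d\sigma-\lambda\sigma\operatorname{tr}(P_*\,dP_*)=\tfrac14\,dJ_\lambda .\tag{A.6}$$
By the definition of $R$, we also have $\operatorname{tr}(P_*^3dR)=2\langle P_*^3Tu,du\rangle$. Since $\mathbb E uu^\top=I$ and $P_*^3R$ is symmetric, $\langle P_*^3Ru,du\rangle=0$. Thus $dJ_\lambda=8\langle P_*^3(Tu-Ru),du\rangle$. The coordinates of $du-\Sigma^{-1/2}df$ lie in the span of $u$, and those of $Tu-Ru$ are orthogonal to that span. This proves (A.5).

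In a balanced state, the polar decomposition gives $Z=\sigma^{-1/2}OP_*$. By (A.4),
$$\hat P=ORS_*(S_*+\lambda)^{-1}O^\top=OP_*O^\top,\qquad Y=\sigma^2P_*^{-2}S_*=\sigma I .$$
The values of $DS$ are traceless, so $\dot W=0$. Next,
$$q=\sigma^{-1/2}OP_*^2(Tu-P_*u),\qquad \mu=\sigma^{-1}\operatorname{tr}\big(P_*^3(R-P_*)\big)=\lambda\sigma .$$
Hence $q-\mu z=\sigma^{-1/2}OP_*^2(Tu-Ru)$. Multiplying by $b^{-1}W^\top=\Sigma^{-1/2}Z^\top$ gives $\nabla_fJ_\lambda/(8\sigma)$. ∎

In Appendices B and C we assume $\lambda\le\rho^4/(16m)$, and all constants depend only on $(m,\kappa,\rho,\lambda,\beta)$. When $\beta=\infty$, the separate target variables and their equations are omitted.

## B Phase I: Balancing the Heads

**Lemma B.1.** Let $\Sigma=I$ and $\rho\preceq R\preceq I$, and start the head system at $W=\bar W=I$. At all times, $S\succeq0.65\rho^4/m$, and the singular values of $W$ and $\bar W$ are at least $0.8\rho^2$. Both matrices are within $Ce^{-ct}$ of $(mS_*)^{1/2}$.

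*Proof.* After an orthogonal conjugation, $R$ is diagonal. Equation (A.3) reads $\dot W=\frac\lambda mW(Y-\operatorname{tr}(YS))$, so $W=\operatorname{diag}(w_i)$ and $\bar W=\operatorname{diag}(\bar w_i)$ stay diagonal. Put
$$a_i=\frac{w_i}{\sqrt{ms_i^*}},\qquad \bar a_i=\frac{\bar w_i}{\sqrt{ms_i^*}},\qquad h_i(a)=\frac{s_i^*a^2+\lambda}{s_i^*+\lambda}.$$
The entries of $S$ are $s_i=s_i^*a_i^2$. By (A.4), the entries of $Y$ are $y_i=\frac{m\sigma}{|\bar W|^2}\,\bar a_i^2/h_i(a_i)^2$. The dynamics gives
$$\frac{d}{dt}\log\frac{a_i}{a_j}=\frac\lambda m(y_i-y_j),\qquad \frac d{dt}\log\frac{\bar a_i}{\bar a_j}=\beta\Big(\frac{a_i}{\bar a_i}-\frac{a_j}{\bar a_j}\Big).$$
Let $D=\log(\max_i a_i/\min_i a_i)$, define $\bar D$ likewise, and set $\Phi=\max(\frac54D,\bar D)$. Initially $D=\bar D=\log(p_1/p_m)$. Since $\sum_is_i^*a_i^2=\sum_is_i^*=1$, we have $\min_ia_i\le1\le\max_ia_i$.

Consider the maximal initial time interval on which all $s_i\ge3\lambda$. There the $w_i$ are bounded above and below by positive constants. The same then holds for their time averages $\bar w_i$, and for $y_i$ and $a_i/\bar a_i$. In particular $D$ and $\bar D$ are bounded. Between $1$ and $a_i$, we have $d\log h_i/d\log a=2s_i^*a^2/(s_i^*a^2+\lambda)\ge3/2$.

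We bound the upper right derivative of each term that attains the maximum in $\Phi$.

- Suppose $\Phi=\frac54D$. Let $a_i$ be maximal and $a_j$ minimal. Then $h_i(a_i)/h_j(a_j)\ge e^{3D/2}$, so $y_i/y_j\le e^{2\bar D-3D}\le e^{-D/2}$. Hence $\dot D\le-cD$.
- Suppose $\Phi=\bar D$. Let $\bar a_i$ be maximal and $\bar a_j$ minimal. Then $(a_i/\bar a_i)/(a_j/\bar a_j)\le e^{D-\bar D}\le e^{-\bar D/5}$. Hence $\dot{\bar D}\le-c\bar D$.

When $\beta=\infty$ we have $\bar D=D$, and only the first case is needed.

It follows that $\Phi(t)\le e^{-ct}\Phi(0)$, and so $D(t)\le D(0)$. Therefore
$$s_i\ge s_i^*e^{-2D(0)}\ge\frac{p_m^4}{\sigma p_1^2}\ge\frac{0.65\rho^4}{m}>3\lambda .$$
The interval is thus $[0,\infty)$, and $w_i,\bar w_i\ge0.8\rho^2$. Finally $a_i\to1$ exponentially, and so does its moving average $\bar a_i$. ∎

## C Phase II: Ascending the Implicit Objective

### C.1 Stability of the Balanced State

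Let $\Pi$ be the compact set of pairs $\pi=(\Sigma,R)$ with $\kappa^{-1}\preceq\Sigma\preceq\kappa$ and $\rho\preceq R\preceq I$.

The head system commutes with the maps $(W,\bar W)\mapsto(OW,O\bar W)$ for orthogonal $O$. When $W$ is invertible, the pair
$$\chi=(W^\top W,\;W^\top\bar W)$$
is a smooth coordinate on the quotient by these maps. So the head system induces a smooth equation $\dot\chi=F(\chi,\pi)$ on an open subset of the affine space $\{\operatorname{tr}W^\top W=m\}$. The balanced pairs are those with $\bar W=W$ and $W^\top W\propto\Sigma^{-1/2}S_*\Sigma^{-1/2}$. They give a single equilibrium $\chi_*(\pi)$, which is smooth in $\pi$.

**Lemma C.1.** For every $\pi\in\Pi$, all eigenvalues of $\mathcal A(\pi)=D_\chi F(\chi_*(\pi),\pi)$ have negative real part.

*Proof.* Fix a balanced $W$. The derivative $DS=DS(W)$ maps onto the traceless symmetric matrices. Its kernel consists of the matrices $(X+c)W$ with $X$ antisymmetric and $c$ scalar. So $\mathcal G=\frac{\lambda\sigma}2DS\,DS^*$ is positive definite on the traceless symmetric matrices.

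For a perturbation $(\delta W,\delta\bar W)$, let $E=DS[\delta W]$ and $\bar E=DS[\delta\bar W]$. Let $N$ be the orthogonal projection of $\delta\bar W-\delta W$ onto $\ker DS$. Since $\delta W\perp W$, the triple $(E,\bar E,N)$ vanishes only for infinitesimal rotations $\delta W=\delta\bar W=XW$. It therefore suffices to prove that the linearized dynamics of the triple is stable.

We have $Y=\sigma I$ at balance, and $DS(W)^*[I]=0$ for every $W$. So (A.3) linearizes to $\delta\dot W=\frac\lambda2DS^*[\delta Y]$. This is orthogonal to $\ker DS$, and hence $\dot N=-\beta N$.

Work in an eigenbasis of $R$. By (A.4), $\rho_i/(s_i^*+\lambda)=\sqrt{\sigma/s_i^*}$. Differentiating $Y$ gives $\delta Y=\sigma(\mathcal M\bar E-\mathcal DE)$, where
$$(\mathcal M\bar E)_{ij}=\frac{\bar E_{ij}}{\sqrt{s_i^*s_j^*}},\qquad(\mathcal DE)_{ij}=\Big(\frac1{s_i^*+\lambda}+\frac1{s_j^*+\lambda}\Big)E_{ij}.$$
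Both operators are self-adjoint. Since $s_i^*>\lambda$,
$$\frac1{s_i^*+\lambda}+\frac1{s_j^*+\lambda}>\frac1{2s_i^*}+\frac1{2s_j^*}\ge\frac1{\sqrt{s_i^*s_j^*}},$$
so $\mathcal D\succ\mathcal M\succ0$. These properties survive compression to the traceless matrices. After compressing,
$$\dot E=\mathcal G(\mathcal M\bar E-\mathcal DE),\qquad\dot{\bar E}=\beta(E-\bar E).$$
A complex eigenvector with eigenvalue $\nu$ has $E=(1+\nu/\beta)\bar E$, and so $\bar E\ne0$. Apply $\mathcal G^{-1}$ to the first equation and take the Hermitian product with $\bar E$:
$$\frac{\langle\bar E,\mathcal G^{-1}\bar E\rangle}{\beta}\,\nu^2+\Big\langle\bar E,\Big(\mathcal G^{-1}+\frac{\mathcal D}\beta\Big)\bar E\Big\rangle\,\nu+\langle\bar E,(\mathcal D-\mathcal M)\bar E\rangle=0 .$$
All three coefficients are positive, so $\operatorname{Re}\nu<0$. For $\beta=\infty$ the equation is linear with positive coefficients, and the conclusion is the same. ∎

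### C.2 Proof of Theorem 4.2

Along the true dynamics, put
$$\xi=\chi-\chi_*(\pi),\qquad\Delta=P-\hat P,\qquad\ell=\bar\theta-\theta,\qquad\omega=|\xi|+|\Delta|+|\ell| .$$
Choose $c_0>0$ so that all matrices $W,\bar W$ in Lemma B.1, and all balanced $W$ with $\pi\in\Pi$, have singular values at least $2c_0$. We work at times $t<\tau$ before a singular value of $W$ or $\bar W$ falls to $c_0$. Steps 2 and 3 show that this never happens.

**Step 1: basic estimates.** We have $|\bar W|^2\le|W|^2=m$ and $b\ge\sqrt{m/\kappa}$. Since $|\mathbb E[(T\bar z)z^\top]|\le1$, we get $|\hat P|\le1/\lambda$ and $\frac d{dt}|P|^2\le2\alpha|P|(1-\lambda|P|)$. So $|P|\le1/\lambda$, and (A.1) gives $|\dot\theta|\le C\varepsilon$. From $\dot\ell=-\beta\ell-\dot\theta$ we get $|\ell|\le C\varepsilon$.

By convexity $\bar\theta\in\mathcal B$, so $\|f_{\bar\theta}-f_\theta\|\le\kappa|\ell|$. For small $\varepsilon$, the target normalizer $\|\bar Wf_{\bar\theta}\|$ is therefore bounded below. Hence $z$, $\hat P$, $\dot W$ and the bracket in (A.1) are Lipschitz functions of $(W,\bar W,P,f_\theta,f_{\bar\theta})$, with constant $C$. The pair $(W,\bar W)$ lies within $C|\xi|$ of a balanced pair. Lemmas A.1 and A.2 now give
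$$\dot\chi=F(\chi,\pi)+O(|\Delta|+|\ell|),\qquad|\dot\pi|\le C|\dot\theta|,\tag{C.1}$$
$$|\dot W|+|\dot{\bar W}|+\Big|\frac{\dot\theta}\varepsilon-\frac{\nabla_\theta J_\lambda}{8\sigma}\Big|\le C\omega .\tag{C.2}$$
The two distances in part (a) are also at most $C\omega$. Bounding the velocity of $\hat P$ by the velocities of its arguments gives
$$\dot\Delta=-\alpha\Delta(A+\lambda)+O(\omega+|\dot\theta|).\tag{C.3}$$
None of these constants depends on $\alpha$ or $\varepsilon$.

**Step 2: near the balanced state.** By Lemma C.1, the equation $\mathcal A^\top Q+Q\mathcal A=-I$ has a unique solution $Q(\pi)\succ0$, which is smooth in $\pi$. By compactness, $Q$, $Q^{-1}$ and $DQ$ are bounded on $\Pi$.

Choose $r_0$ so small that $|\xi|\le r_0$ forces $S\succeq\rho^4/(2m)$ and keeps the singular values of $W,\bar W$ above $c_0$. By (C.1), $\dot\xi=\mathcal A\xi+O(|\xi|^2+|\Delta|+|\ell|+|\dot\theta|)$. Shrinking $r_0$ and using Young's inequality, we obtain for $|\xi|\le r_0$:
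$$\begin{aligned}
\tfrac d{dt}\langle\xi,Q\xi\rangle&\le-\tfrac12|\xi|^2+C\big(|\Delta|^2+|\ell|^2+|\dot\theta|^2\big),\\
\tfrac d{dt}|\Delta|^2&\le-(2\alpha\lambda-C)|\Delta|^2+\tfrac14|\xi|^2+|\ell|^2+|\dot\theta|^2,\\
\tfrac d{dt}|\ell|^2&\le-\beta|\ell|^2+|\dot\theta|^2/\beta .
\end{aligned}$$
Let $V_0=\langle\xi,Q\xi\rangle+|\Delta|^2+C_0|\ell|^2$, which is comparable to $\omega^2$. For a large constant $C_0$ and all large $\alpha$,
$$\dot V_0\le-cV_0+C|\dot\theta|^2 .\tag{C.4}$$
Fix $v_0>0$ such that $V_0\le v_0$ implies $|\xi|\le r_0$. Since $|\dot\theta|\le C\varepsilon$, the region $V_0\le v_0$ is forward invariant for small $\varepsilon$.

**Step 3: reaching that region.** Let $\chi^\circ(t)$ be the solution in Lemma B.1 for $\pi(0)$, which has $\Sigma=I$. Choose $t_0$ so that $\xi^\circ=\chi^\circ(t_0)-\chi_*(\pi(0))$ satisfies $\langle\xi^\circ,Q(\pi(0))\xi^\circ\rangle\le v_0/4$.

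On $[0,t_0]$, (C.3) gives $|\Delta|\le C(e^{-\alpha\lambda t}+1/\alpha)$, and Step 1 gives $|\ell|+|\pi-\pi(0)|\le C\varepsilon$. By (C.1) and Grönwall's inequality, $|\chi-\chi^\circ|\le C(\varepsilon+1/\alpha)$ on this interval. So for large $\alpha$ and small $\varepsilon$, the singular values stay above $c_0$, we have $S\succeq\rho^4/(2m)$, and $V_0(t_0)\le v_0$.

Together with Step 2, this proves the covariance bound in (a). By (C.4), it also gives $V_0\le C(e^{-ct}+\varepsilon^2)$. The head variables stay bounded and the normalizers stay bounded below, so the solution continues as long as $\theta$ is regular.

**Step 4: the Lyapunov function.** Let $V$ be a large constant multiple of $V_0$, so that Step 1 yields (a) and (b). Write $G=|\nabla_\theta J_\lambda|$. By (b), $|\dot\theta|^2\le C\varepsilon^2(G^2+V)$. For small $\varepsilon$ and $t\ge t_0$, (C.4) becomes
$$\dot V\le-cV+C\varepsilon^2G^2 .$$
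By (b) and $\sigma\le m$,
$$\dot J_\lambda\ge\varepsilon\Big(\frac{G^2}{8m}-G\sqrt V\Big)\ge\varepsilon\Big(\frac{3G^2}{32m}-8mV\Big).$$
Subtracting the two bounds proves (c) for small $\varepsilon$. ∎

## D The End Phase: Convergence

Assumption 3.1 holds throughout this appendix. Let $\mathcal F=\{g\in\mathcal H^m:\operatorname{Cov}(g)\succ0\}$. Since $J_\lambda$ depends only on the span, $J_\lambda(f_\theta)=J_\lambda(g_\theta)$.

### D.1 The Limiting Flow

**Lemma D.1 (gradient domination).** A point $g_*\in\mathcal F$ is critical for $J_0$ exactly when its span is $T$-invariant. Near such a point,
$$J_0(g_*)-J_0(g)\le C\|\nabla J_0(g)\|^2 .$$
If $g_*$ is optimal, then $0\le J_\lambda(g_*)-J_\lambda(g)\le C\|\nabla J_\lambda(g)\|^2$ near $g_*$, uniformly in small $\lambda$.

*Proof.* Rotate $u$ so that $R$ is diagonal, and put $e_i=Tu_i-\rho_iu_i$. By (A.5), $\|\nabla J_\lambda\|^2$ is locally comparable to $\sum_ip_i^6\|e_i\|^2$. If $\rho_i=0$, then $e_i=0$ because $T\succeq0$. So the gradient vanishes exactly when all $e_i$ do, which is the first claim.

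Each $\rho_i^*=\rho_i(g_*)$ is therefore an eigenvalue of $T$. Let $\zeta$ be the smallest distance between distinct eigenvalues. Near $g_*$ we have $|\rho_i-\rho_i^*|\le\zeta/2$. Writing $u_i=\sum_jc_j\varphi_j$,
$$|\rho_i-\rho_i^*|\le\sum_{j:\,\gamma_j\ne\rho_i^*}c_j^2\le4\zeta^{-2}\|e_i\|^2 .$$
Indices with $\rho_i^*=0$ contribute nonpositive terms to $J_0(g_*)-J_0(g)$. For the other indices, $p_i$ is bounded below. This proves the second claim.

At an optimal point, $\rho_i^*=\gamma_i>0$. Also $\rho_i\le\gamma_i$ by the Courant–Fischer theorem, and $\partial J_\lambda/\partial\rho_i=4p_i^3\in(0,4]$ by (A.6). The last claim follows. ∎

**Lemma D.2.** Let $\Omega\subset\mathbb R^d$ be open, and let $\theta\mapsto g_\theta\in\mathcal F$ be a smooth submersion on $\Omega$. For almost every $\theta_0$ the following holds. If the solution of $\theta'=\nabla_\theta J_0$ stays in a compact subset of $\Omega$, then it converges to an optimal point, and $\rho_m$ is bounded away from zero along it.

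*Proof.* **Exponential convergence.** The limit set of such a solution is a compact set of critical points, on which $J_0$ equals its limit $J_\infty$. We cover this set by finitely many neighborhoods from Lemma D.1. Since $Dg$ is onto, for large times $s$,
$$J_\infty-J_0\le C|\nabla_\theta J_0|^2=C\,\frac{dJ_0}{ds}.$$
Thus $J_\infty-J_0$ decays exponentially. By Cauchy–Schwarz, $\int_s^{s+1}|\theta'|\le(J_\infty-J_0(\theta(s)))^{1/2}$. So $\theta$ converges exponentially to a critical point.

**The limit is almost always optimal.** Consider an invariant subspace with orthonormal eigenvectors $u_i$ and eigenvalues $\rho_i$. Let $v_l$ and $\gamma'_l$ be those of its orthogonal complement. Nearby subspaces are spanned by the functions $u_i+\sum_lX_{il}v_l$. With $\Gamma'=\operatorname{diag}(\gamma_l')$,
$$J_0=\operatorname{tr}\big[(I+XX^\top)^{-1}(R+X\Gamma'X^\top)\big]^4=\operatorname{tr}R^4+4\sum_{i,l}\rho_i^3(\gamma'_l-\rho_i)X_{il}^2+O(|X|^4).$$
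Let $n_+$ count the pairs $(i,l)$ with $\gamma_l'>\rho_i$, and $n_-$ those with $\gamma'_l<\rho_i$.

The invariant subspaces with these eigenvalues form a product of Grassmannians, one for each eigenspace of $T$. This manifold has codimension $n_++n_-$, and so does its preimage in $\Omega$. On the preimage, the Hessian of $J_0$ has at most $n_-$ negative eigenvalues. If the subspace is not optimal, then $n_+\ge1$. Lemma F.1 then shows that only a null set of initial points converges exponentially to this preimage. There are finitely many such manifolds.

**The smallest correlation stays positive.** We have $\rho_m=0$ exactly when $T^{1/2}g$ has rank less than $m$. This condition defines a finite union of submanifolds of codimension at least $\operatorname{rank}T-m+1\ge2$. The initial points whose trajectories meet them lie in smooth images of manifolds of dimension at most $d-1$, so they form a null set. Along the remaining trajectories, $\rho_m$ is positive and tends to $\gamma_m>0$. ∎

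### D.2 Proof of Convergence

**Lemma D.3 (trapping).** Fix an optimal $g_\infty$, a number $k\ge1$, and the regularity parameter $\rho$. There are $r_1\in(0,1)$ and $C_2$, independent of small $\lambda$, with the following property. In the setting of Theorem 4.2, put $\mathcal E=J_\lambda(g_\infty)-J_\lambda+V$. Suppose that for some $t_1\in[t_0,\tau)$ and $r\le r_1$:

1. the closed ball of radius $r$ around $\theta(t_1)$ lies in the interior of the regular set, and $k^{-1}\preceq Dg\,Dg^*\preceq k$ on it;
2. $\|g_{\theta(t_1)}-g_\infty\|\le r$ and $C_2\sqrt{\mathcal E(t_1)}<r$.

Then $\theta$ never leaves that ball after $t_1$, and training converges to the spectral representation.

*Proof.* On the ball, $\|g_\theta-g_\infty\|\le(1+\sqrt k)r$. Put $N^2=|\nabla_\theta J_\lambda|^2+V$. For small $r_1$, Lemma D.1 gives $V\le\mathcal E\le C_1N^2$, where $C_1$ depends only on $g_\infty$ and $k$. Theorem 4.2 and $\sigma\ge0.81\rho^2$ give
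$$\dot{\mathcal E}\le-\frac{\varepsilon N^2}{16m},\qquad|\dot\theta|\le\frac{2\varepsilon N}{\rho^2}.$$
Hence $|\dot\theta|\le-C_2\frac d{dt}\sqrt{\mathcal E}$ while $\mathcal E>0$, with $C_2=64m\sqrt{C_1}/\rho^2$. If $\mathcal E$ reaches zero, then $\theta$ stops. So the remaining path is shorter than $r$, and $\tau=\infty$.

The same inequalities show that $\mathcal E$ and $V$ decay exponentially, and that $\theta$ converges exponentially. The other parameters then converge exponentially by (A.1) and (C.2). In the limit $J_\lambda=J_\lambda(g_\infty)$, which forces $\rho_i=\gamma_i$ for all $i$. By the spectral gap, the limit is optimal. Theorem 4.2(a) gives the form of $z$ and $P$. ∎

We use the slow time $s=\varepsilon t$ and write $\sigma_0=\sum_i\rho_i^2$. By Theorem 4.2, for fixed $\lambda$, $\beta$ and $s_1$,
$$\int_0^{s_1}\sqrt V\,ds=O(\varepsilon)\qquad\text{uniformly in }\alpha\ge\alpha_0 .\tag{D.1}$$

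**Proof of Theorem 4.3.** Take $\theta_0$ outside the null set of Lemma D.2. Let $\theta^\circ(s)$ solve $\theta'=\nabla_\theta J_0/(8\sigma_0)$. This is a time change of the gradient flow, so $g_{\theta^\circ(s)}$ converges to an optimal $g_\infty$.

Choose a compact neighborhood $\mathcal N\subset\Omega$ of the closure of this path on which $\rho_m>0$. Choose a ball $\mathcal B$ and numbers $\kappa,\rho,k$ so that $\mathcal N$ is interior to the regular set and $k^{-1}\preceq Dg\,Dg^*\preceq k$ on $\mathcal N$. Choose $r\le r_1$ so that $\mathcal N$ contains the $2r$-neighborhood of the path. Finally, choose $s_1>0$ so large that, for all small $\lambda$,
$$\|g_{\theta^\circ(s_1)}-g_\infty\|<r/2,\qquad J_\lambda(g_\infty)-J_\lambda(g_{\theta^\circ(s_1)})<\frac{r^2}{4C_2^2}.\tag{D.2}$$
While $\theta\in\mathcal N$, Theorem 4.2(b) gives
$$\frac{d\theta}{ds}=\frac{\nabla_\theta J_0}{8\sigma_0}+O(\lambda+\sqrt V),$$
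with a constant that depends only on $\mathcal N$. Take $\lambda$ small, and then $\alpha\ge\alpha_0$ and $\varepsilon$ small. By (D.1) and Grönwall's inequality, $\theta$ stays as close to $\theta^\circ$ on $[0,s_1]$ as we wish. Also $V(s_1/\varepsilon)\to0$ as $\varepsilon\to0$. So Lemma D.3 applies at $t_1=s_1/\varepsilon$. ∎

For wide networks we use the following published facts.

**Fact D.4.** Fix the finite input set and the depth, and let $M\to\infty$.

1. The $m$ outputs at initialization converge in distribution to independent centered Gaussian vectors with covariance $K_L$. Here $K_0(x,x')=x^\top x'$, and $K_{l+1}(x,x')=\mathbb E\,\psi(v_x)\psi(v_{x'})$ for $v\sim\mathcal N(0,K_l)$ [23].
2. The tangent kernel at initialization converges in probability to $m$ diagonal copies of a deterministic matrix that is $\succeq K_L$ [12, 24].
3. On any ball of fixed radius around $\theta_0$, the largest spectral norm of the Hessian of each output tends to zero in probability [15, Theorem 3.2].

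As in [8], $K_L$ is positive definite. Indeed, suppose $\sum_xc_x\psi(w^\top x)=0$ for all $w$. Taylor expansion gives $\sum_xc_xx^{\otimes j}=0$ for infinitely many $j$. High tensor powers of pairwise non-parallel vectors are linearly independent, so $c=0$. Thus $K_1\succ0$. If $K_l\succ0$, then $v$ has full support, and $K_{l+1}\succ0$ because $\psi$ is not constant.

After centering, we obtain two consequences.

- **(W1)** $g_{\theta_0}$ converges in distribution to a non-degenerate Gaussian on $\mathcal H^m$.
- **(W2)** There is an operator $K\succ0$ on $\mathcal H$, acting coordinate by coordinate, such that $\sup\|Dg\,Dg^*-K\|\to0$ in probability on every ball of fixed radius around $\theta_0$.

**Proof of Theorem 4.4.** *The kernel flow.* Apply Lemma D.2 to the parameterization $g=K^{1/2}\vartheta$, whose flow is $g'=K\nabla J_0(g)$. By (A.5), the coordinates of $\nabla J_0$ are orthogonal to those of $g$. So the Gram matrix $\langle g_i,K^{-1}g_j\rangle$ is conserved, and every trajectory stays in a compact subset of $\mathcal F$. Hence almost every initial point is *good*, meaning that it satisfies the conclusion of Lemma D.2.

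*Following one good path.* Let $g^\circ(s)$ solve $g'=K\nabla J_0/(8\sigma_0)$ from a good point, with limit $g_\infty$. We make the following choices, none of which depends on the width.

- Let $\mathcal N\subset\mathcal F$ be a compact neighborhood of the closure of the path, and $\rho>0$ a number with $\rho_m\ge2\rho$ on $\mathcal N$.
- Let $k$ satisfy $2/k\preceq K\preceq k/2$.
- Let $r\le r_1$ be such that $\mathcal N$ contains the $(1+\sqrt k)r$-neighborhood of the path.
- Let $s_1$ be such that $g^\circ(s_1)$ satisfies (D.2).
- Let $r_2=3+s_1\sqrt k\,\sup\|\nabla J_\lambda/(8\sigma)\|$, with the supremum over $\mathcal N$ and small $\lambda$.

Let $\mathcal B$ be the open ball of radius $r_2$ around $\theta_0$. Suppose that, for a small $\eta>0$,
$$\|g_{\theta_0}-g^\circ(0)\|<\eta,\qquad\sup_{\mathcal B}\|Dg\,Dg^*-K\|\le\eta .\tag{D.3}$$
Then $k^{-1}\preceq Dg\,Dg^*\preceq k$ on $\mathcal B$, and $U$ and $U^{-1}$ are bounded in terms of $\mathcal N$. So, for some $\kappa$ depending only on $\mathcal N$ and $k$, every $\theta\in\mathcal B$ with $g_\theta\in\mathcal N$ is interior to the regular set. While $\theta$ has these two properties, Theorem 4.2(b) gives
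$$\frac{dg_\theta}{ds}=\frac{K\nabla J_0(g_\theta)}{8\sigma_0}+O(\eta+\lambda+\sqrt V).$$
Take $\eta$ and $\lambda$ small, and then $\alpha\ge\alpha_0$ and $\varepsilon$ small. By (D.1) and Grönwall's inequality, $g_\theta$ stays as close to $g^\circ$ on $[0,s_1]$ as we wish. By Theorem 4.2(b) and (D.1), $\theta$ travels a distance of at most $r_2-2$ in this time. So both properties persist up to $s_1$, and Lemma D.3 applies at $t_1=s_1/\varepsilon$. The thresholds for $\eta$ and $\lambda$ depend only on the good point.

*The probability.* Choose a compact set of good points with Gaussian measure above $1-\delta/2$. Cover it by finitely many of the open balls in (D.3). By (W1), (W2) and the portmanteau theorem, there is $M_0$ such that for $M\ge M_0$, condition (D.3) holds for one of the centers with probability at least $1-\delta$. Taking the most restrictive of the finitely many thresholds completes the proof. ∎

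**Proof of Corollary 4.5.** The eigenvalues of $\operatorname{Cov}(z)$ are $p_i^2/\sigma$, so the first claim follows from (A.4). For $y=\sum_jc_j\varphi_j$, the probing error is $\sum_{j>m}c_j^2$, while $\frac12\mathbb E(y(x)-y(x'))^2=\sum_j(1-\gamma_j)c_j^2$. ∎

## E Learning Without the Head or Without Weight Decay

**Proof of Proposition 4.6.** (a) Let $s_1\le1$ be the largest eigenvalue of $S$. With $\bar S=S$, the trace in (A.2) is at most
$$\frac{s_1}{s_1+\lambda}\operatorname{tr}(RSR)\le\frac{s_1}{s_1+\lambda}\,\rho_1^2 .$$
The value $\rho_1^2/(1+\lambda)$ is attained when $S$ projects onto a top eigenvector of $R$. So every minimizer has $s_1=1$, which means rank one.

(b) At an equilibrium $\bar z=z$. With $P=I$ we get $q-\mu z=Tz-\varrho z$, where $\varrho=\langle z,Tz\rangle$. The condition $\dot W=0$ gives $ZR=\varrho Z$, so the rows of $Z$ lie in one eigenspace of $R$. If $Dg_\theta$ is onto, then $\dot\theta=0$ gives $W^\top W(Tf-\varrho f)=0$. Hence $Tz=\varrho z$. ∎

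**Proof of Proposition 4.7.** Let $\Lambda=\operatorname{diag}(0.6,0.3,0.2)$ and $\Gamma=\operatorname{diag}(\Lambda,0.1)$. Draw a sample uniformly from $\{\pm1\}^4$. Form a view $\phi$ by flipping each bit $i$ independently with probability $(1-\sqrt{\Gamma_{ii}})/2$. Then $T\phi=\Gamma\phi$. Products of two or more bits have eigenvalue at most $0.18$, so $\phi_1,\phi_2,\phi_3$ are the three leading eigenfunctions.

Let the input be $x=K^{1/2}\phi$, where $K=\operatorname{diag}(G,1)$ and the $3\times3$ matrix $G\succ0$ is chosen below. Write $f=B\phi$ with $B=\Theta K^{1/2}$. The optimal head is $P=B\Gamma B^\top(BB^\top)^{-1}$. It makes $q$ orthogonal to the span of $f$, so $\mu=0$ and $\dot W=0$. By (A.1),
$$\dot B=\varepsilon b^{-2}P^\top(B\Gamma-PB)K .$$
Write $B=(N,Nv)$ with $N$ invertible and $v\in\mathbb R^3$. The optimal encoders are those with $v=0$, and they are equilibria. For them, $\Theta\Theta^\top=I$ means $N^\top N=G$. Since $P=N\Lambda N^{-1}+O(|v|^2)$, the linearization at such a point is
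$$\dot N=0,\qquad\dot v=-\varepsilon b^{-2}Hv,\qquad H=G^{-1}\Lambda G(\Lambda-0.1).$$
Let $w=(4,-7,3)^\top$, which is orthogonal to the all-ones vector $\mathbf 1$, and let $E=\mathbf 1\mathbf 1^\top/3$. Take $G=ww^\top+\delta(I-E)+\delta^2E$. As $\delta\to0$, we have $G\to ww^\top$ and $\delta^2G^{-1}\to E$. Therefore
$$\delta^2\operatorname{tr}H^{-1}\to\frac13\Big(\sum_i\frac{w_i}{\Lambda_{ii}-0.1}\Big)\Big(\sum_j\frac{w_j}{\Lambda_{jj}}\Big)=\frac13\cdot3\cdot\Big(-\frac53\Big)<0 .$$
For small $\delta$, the matrix $H$ thus has an eigenvalue with negative real part, and the equilibrium is unstable. ∎

## F A Null-Set Lemma

The following form of the Lyapunov–Perron argument does not require an unstable eigenvalue.

**Lemma F.1.** Let $F$ be a smooth gradient field on an open subset of $\mathbb R^d$. Let $\mathcal C$ be a submanifold of zeros of $F$, at each of which $DF$ has at most $n_-$ negative eigenvalues. If $\dim\mathcal C+n_-<d$, then the initial points whose solutions converge exponentially to a point of $\mathcal C$ form a null set.

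*Proof.* Fix a rate $\zeta>0$ and a point $c_0\in\mathcal C$. Let $H=DF(c_0)$, let $\Pi_-$ project onto its negative eigenspaces, and put $\Pi_+=I-\Pi_-$. Choose $\zeta'\in(0,\zeta]$ smaller than the modulus of every negative eigenvalue, and set $\|y\|_*=\sup_{t\ge0}e^{\zeta't}|y(t)|$.

Let $\mathcal Z$ be the set of initial points of solutions $c+y(t)$ with $c\in\mathcal C$, $|c-c_0|<\delta$ and $\|y\|_*\le\delta$. Take two such solutions, $c+y$ and $\tilde c+\tilde y$, and put $h=y-\tilde y$. Since $F(c)=F(\tilde c)=0$,
$$F(c+y)-F(c+\tilde y)=Hh+O(\delta|h|),\qquad F(c+\tilde y)-F(\tilde c+\tilde y)=O(|c-\tilde c|\,|\tilde y|).$$
So $\dot h=Hh+E$, with $\|E\|_*\le C\delta(\|h\|_*+|c-\tilde c|)$. Since $h\to0$ and $e^{-tH}\Pi_+$ is bounded for $t\ge0$,
$$h(t)=e^{tH}\Pi_-h(0)+\int_0^te^{(t-s)H}\Pi_-E(s)\,ds-\int_t^\infty e^{(t-s)H}\Pi_+E(s)\,ds .$$
Hence $\|h\|_*\le|\Pi_-h(0)|+C\|E\|_*$. For small $\delta$ this gives
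$$|h(0)|\le C\big(|\Pi_-h(0)|+|c-\tilde c|\big).$$
Thus $\mathcal Z$ is a Lipschitz image of a subset of $\mathcal C\times\operatorname{range}\Pi_-$, so it is null.

For each $\zeta\in\{1,\frac12,\frac13,\dots\}$, countably many of the balls $|c-c_0|<\delta$ cover $\mathcal C$. A solution that converges exponentially to a point of $\mathcal C$ lies in one of the corresponding sets $\mathcal Z$ at some integer time. Flow maps are local diffeomorphisms, so the preimages of these null sets are null. ∎

## References

[1] G. Andrew, R. Arora, J. Bilmes, K. Livescu. Deep canonical correlation analysis. ICML, 2013.

[2] M. Arbel, B. Terver, J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671, 2026.

[3] H. Bao. Feature normalization prevents collapse of non-contrastive learning dynamics. arXiv:2309.16109, 2023.

[4] X. Chen, K. He. Exploring simple Siamese representation learning. CVPR, 2021.

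[5] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[6] B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.

[7] J. L. De Melo Costa, S. W. Ahn, F. Popineau, A. Rimmel, B.-L. Doan. Drive vs. decay: On the training dynamics of joint-embedding predictive architectures. arXiv:2610.02344, 2026.

[8] S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.

[9] J.-B. Grill et al. Bootstrap your own latent: A new approach to self-supervised learning. NeurIPS, 2020.

[10] M. S. Halvagal, A. Laborieux, F. Zenke. Implicit variance regularization in non-contrastive SSL. NeurIPS, 2023.

[11] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[12] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

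[13] H. K. Khalil. *Nonlinear Systems*, 3rd edition, Chapter 11. Prentice Hall, 2002.

[14] E. Littwin et al. How JEPA avoids noisy features: The implicit bias of deep linear self distillation networks. NeurIPS, 2024.

[15] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. NeurIPS, 2020.

[16] K.-J. Liu, M. Suganuma, T. Okatani. Bridging the gap from asymmetry tricks to decorrelation principles in non-contrastive self-supervised learning. NeurIPS, 2022.

[17] J. Ponce, B. Terver, M. Hebert, M. Arbel. Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028, 2025.

[18] P. H. Richemond, A. Tam, Y. Tang, F. Strub, B. Piot, F. Hill. The edge of orthogonality: A simple view of what makes BYOL tick. ICML, 2023.

[19] Y. Tang et al. Understanding self-predictive learning for reinforcement learning. ICML, 2023.

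[20] Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. ICML, 2021.

[21] Z. Wen, Y. Li. The mechanism of prediction head in non-contrastive self-supervised learning. NeurIPS, 2022.

[22] H. Wu, F. Noé. Variational approach for learning Markov processes from time series data. *Journal of Nonlinear Science*, 30, 2020.

[23] G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS, 2019.

[24] G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
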